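# A Short Convergence Proof for Gradient Tracking with Decision-dependent Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng and Liu analyze DSGTD-GD, a gradient tracking method for distributed stochastic optimization with decision-dependent distributions. Their main result has three parts: linear convergence to a neighborhood of the performative stable solution for a constant step size, the rate $\mathcal O(k^{-a})$ for diminishing step sizes, and asymptotic normality of the averaged iterates. We derive all three from one elementary lemma. The first part takes one induction, the second a running maximum, and the third a summation by parts. The step size conditions are weaker than the original ones, and the error bounds are no larger. Two factors of $n$ in the original statements have to be corrected, as we show by examples. We also show that the rate stated for the companion method DSGTD-AG is false, and prove the rate $\mathcal O(K^{-1/2})$ in its place.

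**Key words.** Decision-dependent distributions, gradient tracking, performative stability, convergence rate, asymptotic normality.

## 1 Introduction

When a deployed decision changes the data on which it is evaluated, a network of $n$ cooperating agents faces the problem

$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n \mathbf E_{\xi_i\sim\mathcal D_i(x)}[\ell_i(x;\xi_i)], \tag{1}$$

where agent $i$ knows the loss $\ell_i$ and can sample from $\mathcal D_i(x)$. Write $f_i(x;u):=\mathbf E_{\xi_i\sim\mathcal D_i(u)}[\ell_i(x;\xi_i)]$. Following [13], a point $x_{ps}$ is *performative stable* if it minimizes $\sum_i f_i(\cdot\,;x_{ps})$.

For a single agent, [7, 10] give rates of convergence to $x_{ps}$, and [4] extends the central limit theorem of [14]. For networks, [9] analyzes distributed stochastic gradient descent, and Deng and Liu [6] add gradient tracking. We take their convergence result for DSGTD-GD, stated as Theorems 1–3 of [6], to be the main theorem of that paper.

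The proof in [6] follows [15]. It bounds the optimization, consensus and tracking errors by a $3\times3$ linear system, which requires estimating the correlation between the current noise and the next gradient. It then studies the spectral radius and resolvent of the system, runs an induction with eight auxiliary constants, and verifies the six hypotheses of a general averaging theorem. For static distributions, [17] proves asymptotic normality, and the shortest rate proofs known to us are the Lyapunov arguments of [1] and [2, Theorem 1]. Those arguments transform the tracking variable and build a weighted energy. They assume gradients of convex functions, uniformly bounded variance and a constant step size, so they do not cover the results of [6].

Our proof rests on the fact that, after scaling, the consensus and tracking recursions are convex combinations. We obtain the following.

- For a constant step size, one induction gives both the rate and the neighborhood. It needs no correlation estimate, matrix analysis or Lyapunov function.
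- For diminishing step sizes, the tracking error is controlled by the largest second moment seen so far. Square summability of the steps then gives boundedness, without any condition linking the steps to the network.
- Summation by parts reduces asymptotic normality to the martingale central limit theorem. No stochastic approximation theorem is used.

Several ingredients are known. The three errors are those of [15]. The estimate for the network average is essentially that of [9] and uses a Lipschitz bound from [7]. Geometric weights and running maxima appear in the small-gain analysis of deterministic gradient tracking [12]. The scalar recursion behind the rate goes back to [3], and summation by parts is a standard tool for averaged iterates; see [11]. We prove everything we use, apart from supermartingale convergence and the martingale central limit theorem.

Section 2 recalls the algorithms. Section 3 proves the main theorem, Section 4 treats DSGTD-AG, and Section 5 concludes. Appendix A states the central limit theorem and gives the two examples.

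**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_2$ is the spectral norm. The gradients $\nabla\ell_i(x;\xi)$ and $\nabla f_i(x;u)$ are taken in $x$. If $\mathbf z\in\mathbb R^{n\times d}$ has rows $z_i^\top$, put $\bar z:=\frac1n\sum_i z_i$, $\bar{\mathbf z}:=\mathbf 1\bar z^\top$ and $\mathbf z^\perp:=\mathbf z-\bar{\mathbf z}$. For random $\mathbf z$ we use the norm

$$|\mathbf z|:=\left(\tfrac1n\mathbf E\|\mathbf z\|^2\right)^{1/2},\qquad\text{so that}\qquad |\mathbf z|^2=|\bar{\mathbf z}|^2+|\mathbf z^\perp|^2,\quad |\bar{\mathbf z}|^2=\mathbf E\|\bar z\|^2.$$

The letter $C$ denotes a finite constant that is independent of $k$ and may change from line to line.

## 2 Preliminaries and algorithms

We need only the following consequence of the network assumption in [6].

**Assumption 1. [Weight matrix]** $\mathbf W\mathbf 1=\mathbf W^\top\mathbf 1=\mathbf 1$ and $\rho:=\|\mathbf W-\frac1n\mathbf 1\mathbf 1^\top\|_2\in(0,1)$.

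Thus $(\mathbf W\mathbf z)^\perp=\mathbf W\mathbf z^\perp$ and $\|\mathbf W\mathbf z^\perp\|\le\rho\|\mathbf z^\perp\|$. Put $\delta:=1-\rho$ and $\omega:=\|\mathbf W-\mathbf I\|_2$. The triangle inequality gives $\delta\le\omega\le1+\rho$.

### 2.1 DSGTD-GD

Fix $\mathbf x_0$, and let $\mathcal F_k$ be generated by all samples drawn before iteration $k$. Given $\mathcal F_k$, the agents draw $\xi_{i,k+1}\sim\mathcal D_i(x_{i,k})$ independently. Let $\mathbf L_k$ have rows $\nabla\ell_i(x_{i,k};\xi_{i,k+1})^\top$. The method sets $\mathbf y_0=\mathbf L_0$ and

$$\mathbf x_{k+1}=\mathbf W(\mathbf x_k-\gamma_k\mathbf y_k),\qquad \mathbf y_{k+1}=\mathbf W\mathbf y_k+\mathbf L_{k+1}-\mathbf L_k. \tag{2}$$

Averaging the rows gives

$$\bar y_k=\bar L_k,\qquad \bar x_{k+1}=\bar x_k-\gamma_k\bar y_k. \tag{3}$$

### 2.2 DSGTD-AG

This method is (2) with $\gamma_k=\gamma$ and with $\mathbf L_k$ replaced by $\mathbf v_k$, where

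$$\begin{aligned}v_{i,k}&=\nabla\ell_i(x_{i,k};\xi_{i,k+1})+A_{i,k}^\top\nabla_\xi\ell_i(x_{i,k};\xi_{i,k+1}),\\ A_{i,k+1}&=A_{i,k}+\nu_k(q_{i,k+1}-\xi_{i,k+1}-A_{i,k}u_{i,k})u_{i,k}^\top.\end{aligned}$$

Here $A_{i,0}$ is given, $\nu_k=2/(k+6d)$, and $u_{i,k}\sim\mathcal N(0,\mathbf I_d)$ and $q_{i,k+1}\sim\mathcal D_i(x_{i,k}+u_{i,k})$ are fresh samples.

## 3 Convergence of DSGTD-GD

Let $x_{ps}$ be the performative stable solution. Put $R_i(x):=\nabla f_i(x;x)$ and $R:=\sum_iR_i$.

**Assumption 2. [Losses and noise]** For every agent $i$ and all arguments:

- (a) $\frac1n\sum_jf_j(\cdot\,;u)$ is $\mu$-strongly convex.
- (b) $\|\nabla\ell_i(x;\xi)-\nabla\ell_i(x';\xi')\|\le L(\|x-x'\|+\|\xi-\xi'\|)$.
- (c) $\mathbf E_{\xi\sim\mathcal D_i(x)}\|\nabla\ell_i(x;\xi)-R_i(x)\|^2\le\sigma^2(1+\|x-x_{ps}\|^2)$, where $\sigma>0$.

**Assumption 3. [Sensitivity]** There are $\epsilon_i>0$ such that $\mathcal W_1(\mathcal D_i(x),\mathcal D_i(x'))\le\epsilon_i\|x-x'\|$, where $\mathcal W_1$ is the Wasserstein-1 distance. Their mean satisfies $\epsilon_{avg}<\mu/((1+\varrho)L)$ for some $\varrho>0$.

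**Assumption 4. [Local regularity]** Near $x_{ps}$, the map $R$ has a Lipschitz Jacobian, and the moments $\mathbf E_{\xi\sim\mathcal D_i(x)}\|\nabla\ell_i(x;\xi)\|^p$ are bounded for some $p>2$.

With $\epsilon_{\max}:=\max_i\epsilon_i$ and $\tau:=\varrho\epsilon_{avg}L$, define

$$\bar\mu:=\mu-(1+\varrho)\epsilon_{avg}L>0,\quad c_3:=L(1+\epsilon_{\max}),\quad c_1:=2c_3^2+\frac{2\sigma^2}n,\quad c_2:=\frac{c_3^2}{2\tau}. \tag{4}$$

These assumptions follow from those of [6], and the constants are the same, subject to two corrections.

1. In [6], $\mu$ is defined for the sum of the $f_i$ but used for their average. We adopt the average, as [9] does. With the sum, the iterates can diverge (Example 1).
2. In [6], $c_2$ carries an extra factor $1/n$. We remove it from both the step size condition and the error bound. With that factor, [6, Theorem 1] is false (Example 2).

We also read the term $2\varrho^2/n$ in the definition of $c_1$ in [6] as $2\sigma^2/n$, which is what its derivation in [6, (20)] gives. Neither $c_1$ nor $c_2$ enters the statements of Theorems 2 and 3 below.

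We measure the errors by

$$U_k:=\mathbf E\|\bar x_k-x_{ps}\|^2,\qquad X_k:=|\mathbf x_k^\perp|^2,\qquad Y_k:=(\rho/\delta)^2\,|\mathbf y_k^\perp|^2.$$

In the proofs of this section we translate coordinates so that $x_{ps}=0$. Then $R(0)=0$ and $|\mathbf x_k|^2=U_k+X_k$. We write $\mathbf L_k=\mathbf F_k+\mathbf N_k$, where $\mathbf F_k$ has rows $R_i(x_{i,k})^\top$ and $\mathbf E[\mathbf N_k\mid\mathcal F_k]=0$.

**Lemma 1.** *Under Assumptions 1–3, for any positive step sizes,*

$$|\mathbf N_k|^2\le\sigma^2(1+U_k+X_k),\qquad |\bar{\mathbf y}_k|^2\le\frac{\sigma^2}n+\frac{c_1}2(U_k+X_k), \tag{5}$$

$$U_{k+1}\le(1-2\bar\mu\gamma_k)U_k+c_2\gamma_kX_k+\gamma_k^2|\bar{\mathbf y}_k|^2, \tag{6}$$

$$X_{k+1}\le\rho X_k+\delta\,\gamma_k^2Y_k,\qquad Y_{k+1}\le\rho Y_k+\delta\,\frac{\rho^2}{\delta^4}|\mathbf L_{k+1}-\mathbf L_k|^2. \tag{7}$$

*Proof.* Integrating Assumption 2(b) against couplings of $\mathcal D_i(u)$ and $\mathcal D_i(u')$ gives

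$$\|\nabla f_i(x;u)-\nabla f_i(x';u')\|\le L\|x-x'\|+L\epsilon_i\|u-u'\|.$$

Hence each $R_i$ is $c_3$-Lipschitz, and $R(x)/n$ lies within $L\epsilon_{avg}\|x\|$ of $\frac1n\sum_i\nabla f_i(x;0)$. Together with Assumption 2(a), this gives, for all $x$,

$$\|\bar F_k-R(x)/n\|\le\frac{c_3}{\sqrt n}\|\mathbf x_k-\mathbf 1x^\top\|,\qquad \langle R(x)/n,x\rangle\ge(\bar\mu+\tau)\|x\|^2. \tag{8}$$

In particular, $\bar\mu+\tau\le c_3$.

The first bound in (5) is Assumption 2(c). It implies $|\mathbf L_k|^2\le C(1+U_k+X_k)$, so all second moments are finite by induction. Conditional independence gives $|\bar{\mathbf y}_k|^2=|\bar{\mathbf F}_k|^2+|\mathbf N_k|^2/n$. The second bound in (5) now follows from (8) with $x=0$.

Next, (8) with $x=\bar x_k$ gives

$$2\langle\bar x_k,\bar F_k\rangle\ge2(\bar\mu+\tau)\|\bar x_k\|^2-\frac{2c_3}{\sqrt n}\|\bar x_k\|\|\mathbf x_k^\perp\|\ge2\bar\mu\|\bar x_k\|^2-\frac{c_2}n\|\mathbf x_k^\perp\|^2.$$

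Expanding the square in (3), we obtain

$$\mathbf E[\|\bar x_{k+1}\|^2\mid\mathcal F_k]\le(1-2\bar\mu\gamma_k)\|\bar x_k\|^2+\eta_k,\qquad \eta_k:=\frac{c_2\gamma_k}n\|\mathbf x_k^\perp\|^2+\gamma_k^2\,\mathbf E[\|\bar y_k\|^2\mid\mathcal F_k]. \tag{9}$$

Taking expectations proves (6).

Finally, the triangle inequality applied to (2) gives

$$\sqrt{X_{k+1}}\le\rho\sqrt{X_k}+\delta\,\gamma_k\sqrt{Y_k},\qquad \sqrt{Y_{k+1}}\le\rho\sqrt{Y_k}+\delta\,\frac\rho{\delta^2}|\mathbf L_{k+1}-\mathbf L_k|.$$

Since $\rho+\delta=1$, convexity of the square yields (7). $\square$

### 3.1 DSGTD-GD with constant step size

For $\gamma_k=\gamma$, define

$$\Gamma:=\frac{c_2+\gamma c_1}{\bar\mu},\qquad g:=\frac{\rho^2\gamma^2}{\delta^4}\Big[(3\sigma^2+\gamma^2c_1c_3^2)(1+2\Gamma)+2c_3^2(\omega+\delta)^2\Big].$$

The number $g=\mathcal O(\gamma^2)$ measures how much of the consensus error is fed back through the gradients.

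**Theorem 1.** *Suppose that Assumptions 1–3 hold and that*

$$\gamma\le\bar\mu/c_1,\qquad \sqrt g+\bar\mu\gamma/\delta\le1. \tag{10}$$

*Put*

$$\theta:=1-\bar\mu\gamma,\qquad U_*:=\frac{2\gamma\sigma^2}{3n\bar\mu},\qquad X_*:=\frac{4\rho^2\gamma^2\sigma^2}{\delta^4(1-g)}.$$

*Then*

$$\sup_{t\ge k}U_t\le U_*+\Gamma X_*+\mathcal O(\theta^k),\qquad \sup_{t\ge k}X_t\le X_*+\mathcal O(\theta^k).$$

*Proof.* Let $s:=1-\bar\mu\gamma/\delta$. Then $\theta=\rho+\delta s$ and $0<\sqrt g\le s<1$. Also $\bar\mu\gamma\le\bar\mu^2/c_1\le\frac12$. Choose $M>0$ so large that

$$U_k\le U_*+\Gamma(X_*+2M\theta^k),\qquad X_k\le X_*+M\theta^k,\qquad \gamma^2Y_k\le X_*+sM\theta^k \tag{11}$$

holds at $k=0$. We show that (11) passes from $k$ to $k+1$.

By (5), (6) and $\gamma c_1\le\bar\mu$,

$$U_{k+1}\le(1-\tfrac32\bar\mu\gamma)U_k+\bar\mu\gamma\Gamma X_k+\tfrac32\bar\mu\gamma U_*\le U_*+\Gamma(X_*+2M\theta^{k+1}).$$

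By (7),

$$X_{k+1}\le X_*+(\rho+\delta s)M\theta^k=X_*+M\theta^{k+1}.$$

For the third bound, put $B:=X_*+M\theta^k$ and $Z:=U_*+(1+2\Gamma)B$. We now know that $U_j+X_j\le Z$ for $j=k,k+1$. The decomposition

$$\mathbf x_{k+1}-\mathbf x_k=-\gamma\bar{\mathbf y}_k+\big[(\mathbf W-\mathbf I)\mathbf x_k^\perp-\gamma\mathbf W\mathbf y_k^\perp\big]$$

is orthogonal, and the bracket has norm at most $(\omega+\delta)\sqrt B$. Moreover, $\mathbf N_{k+1}$ is orthogonal in mean square to the $\mathcal F_{k+1}$-measurable matrix $\mathbf F_{k+1}-\mathbf F_k-\mathbf N_k$. So (5) gives

$$\begin{aligned}|\mathbf L_{k+1}-\mathbf L_k|^2&\le|\mathbf N_{k+1}|^2+2|\mathbf N_k|^2+2c_3^2|\mathbf x_{k+1}-\mathbf x_k|^2\\&\le3\sigma^2(1+Z)+\gamma^2c_3^2\Big(\frac{2\sigma^2}n+c_1Z\Big)+2c_3^2(\omega+\delta)^2B.\end{aligned}$$

After substituting for $Z$, the coefficient of $B$ is the bracket in the definition of $g$. Since $c_1U_*\le\sigma^2$, the remaining terms total at most

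$$\sigma^2\Big(3+\frac{2\gamma\sigma^2}{n\bar\mu}+3\gamma^2c_3^2\Big)\le\sigma^2\Big(3+\frac{\gamma c_1}{\bar\mu}\Big)\le4\sigma^2.$$

Therefore

$$\frac{\rho^2\gamma^2}{\delta^4}|\mathbf L_{k+1}-\mathbf L_k|^2\le(1-g)X_*+gB\le X_*+s^2M\theta^k,$$

and (7) yields $\gamma^2Y_{k+1}\le X_*+s(\rho+\delta s)M\theta^k=X_*+sM\theta^{k+1}$. $\square$

It remains to compare constants with [6, Theorem 1]. That theorem assumes $\gamma\le\bar\mu/c_1$ and a condition [6, (29)] with a parameter $\kappa>1$. The latter implies

$$\frac{\gamma^2}{\delta^4}\le\frac{(1+\rho)^2}{8\kappa}\min\left\{\frac{\kappa-1}{4(\kappa+1)\sigma^2\Gamma},\ \frac{\sigma^2}{c_3^2\omega^2(4\sigma^2+c_3^2)}\right\}. \tag{12}$$

Indeed, in the first entry of [6, (29)], the bracket in the denominator is at least $2n\sigma^2$. The factor $c_2+c_1(1-\rho)/\sqrt{2c_W}$ there is at least $\bar\mu\Gamma$, because the third entry requires $\gamma\le(1-\rho)/\sqrt{2c_W}$. This gives the first entry of (12). The second comes from the first term of the maximum in [6, (29)].

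**Corollary 1.** *Suppose that Assumptions 1–3, $\gamma\le\bar\mu/c_1$ and (12) hold. Then (10) holds, and for every $m_\sigma\ge2n\sigma^2/\delta$,*

$$X_*\le D:=\frac{4\gamma^2\rho^2m_\sigma(\kappa+1)(1+\rho^2)}{n(\kappa-1)(1-\rho)(1-\rho^2)^2}.$$

*Proof.* Put $\alpha:=\gamma^2/\delta^4$ and $\varepsilon:=\frac1\kappa\sqrt{\frac{\kappa-1}{\kappa+1}}$. Then $\varepsilon\le\frac1{\kappa+1}$. Also $\varepsilon^2\le\frac1{10}$, since for $u=\kappa-1>0$ we have $\kappa^2(\kappa+1)-10u=u^3+(4u^2-5u+2)>0$. From $\bar\mu+\tau\le c_3$ we get $\Gamma\ge c_3^2/(2\tau\bar\mu)\ge2$.

The first entry of (12), the second entry, and their geometric mean give, respectively,

$$\alpha\sigma^2\Gamma\le\frac\varepsilon8,\qquad \gamma^2c_1c_3^2\le\frac{\sigma^2}4,\qquad \alpha c_3^2\omega\le\frac\varepsilon{4\sqrt\Gamma}\le0.18\,\varepsilon.$$

The middle bound uses $\delta\le\omega$ and $\delta(1+\rho)\le1$. Since $\rho(\omega+\delta)^2\le\rho\omega(\omega+3\delta)\le2\omega\rho(1+\delta)\le2\omega$, it follows that

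$$g\le\frac{13}4\cdot\frac52\cdot\frac\varepsilon8+0.72\,\varepsilon\le\frac74\varepsilon,\qquad \Big(\frac{\bar\mu\gamma}\delta\Big)^2\le\alpha c_3^2\omega\le0.18\,\varepsilon.$$

Hence $\sqrt g+\bar\mu\gamma/\delta\le\frac74\sqrt\varepsilon<1$, which proves (10). Finally, $g\le\frac2{\kappa+1}$ gives $\frac1{1-g}\le\frac{\kappa+1}{\kappa-1}$, and $2(1+\rho^2)\ge(1+\rho)^2$ then gives $X_*\le D$. $\square$

The constant $m_\sigma$ of [6] is at least $2n\sigma^2/\delta$. With it, the bound [6, (31)] on $\limsup U_k$ equals $\frac{(\kappa+1)\gamma\sigma^2}{\kappa n\bar\mu}+\Gamma D$, and the bound [6, (32)] on $\limsup nX_k$ is at least $nD$. Both therefore follow from Theorem 1.

The rate in [6] is the spectral radius of an auxiliary nonnegative matrix that has $\theta$ on its diagonal. That radius is at least $\theta$. So our explicit rate $\theta<1$ is at least as fast, and the matrix need not be studied.

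### 3.2 DSGTD-GD with diminishing step size

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Let $\gamma_k=r(k+b)^{-a}$ with $r,b>0$ and $a\in(\frac12,1]$. If $a=1$, assume also that $2\bar\mu r>1$. Then*

$$\mathbf E\|\bar x_k-x_{ps}\|^2=\mathcal O(\gamma_k),\qquad \mathbf E\|\mathbf x_k-\bar{\mathbf x}_k\|^2=\mathcal O(\gamma_k^2),$$

*and $\bar x_k$ and every $x_{i,k}$ converge to $x_{ps}$ almost surely.*

*Proof.* Let $M_k:=1+\max_{j\le k}(U_j+X_j)$. Then $|\mathbf L_j|^2\le CM_k$ for $j\le k$. A convex combination does not exceed its largest term, so (7) gives $Y_k\le CM_k$.

For $j\le k$ we have $\gamma_j\le\big(1+\frac{k-j}b\big)\gamma_k$. Unrolling the first inequality of (7), and then using (5) and (6), we obtain

$$X_k\le\rho^kX_0+CM_k\sum_{j<k}\rho^{k-1-j}\gamma_j^2\le C\gamma_k^2M_k,\qquad U_{k+1}\le(1-2\bar\mu\gamma_k)U_k+C\gamma_k^2M_k. \tag{13}$$

Choose $k_0$ with $C\sum_{j\ge k_0}\gamma_j^2\le\frac12$. Summing (13) gives $1+U_j+X_j\le M_{k_0}+\frac12M_k$ for $k_0\le j\le k$. Hence $M_k\le2M_{k_0}$ for all $k$. Thus $X_k=\mathcal O(\gamma_k^2)$ and $U_{k+1}\le(1-2\bar\mu\gamma_k)U_k+C\gamma_k^2$.

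By the hypothesis on the steps, there is $c>0$ such that, for large $k$,

$$\frac{\gamma_k}{\gamma_{k+1}}\le1+\frac1{k+b}\le1+(2\bar\mu-c)\gamma_k.$$

Consequently, for large $k$,

$$\frac{U_{k+1}}{\gamma_{k+1}}\le(1-c\gamma_k)\frac{U_k}{\gamma_k}+C\gamma_k\le\max\Big\{\frac{U_k}{\gamma_k},\frac Cc\Big\}, \tag{14}$$

which proves $U_k=\mathcal O(\gamma_k)$.

In (9) we now have $\mathbf E\eta_k=\mathcal O(\gamma_k^2)$. So $\|\bar x_k\|^2+\mathbf E[\sum_{j\ge k}\eta_j\mid\mathcal F_k]$ is a nonnegative supermartingale whose mean tends to zero. It converges almost surely, and its limit is zero by Fatou's lemma. Finally, $\sum_kX_k<\infty$ gives $\mathbf x_k^\perp\to0$ almost surely. $\square$

This contains [6, Theorem 2]. For $a<1$, none of the restrictions [6, (39)] is needed. For $a=1$, the analysis of [6] needs its denominator $\bar\mu r+(b-1)^a-b^a$ to be positive, that is, $\bar\mu r>1$.

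**Theorem 3.** *Suppose that Assumptions 1–4 hold, and let $\gamma_k=r(k+b)^{-a}$ with $r,b>0$ and $a\in(\frac12,1)$. Then, for every agent $i$,*

$$\sqrt k\Big(\frac1k\sum_{t=0}^{k-1}x_{i,t}-x_{ps}\Big)\xrightarrow{d}\mathcal N\big(0,\nabla R(x_{ps})^{-1}\Sigma\,\nabla R(x_{ps})^{-\top}\big),$$

*where $\Sigma:=\operatorname{Cov}\big(\sum_j\nabla\ell_j(x_{ps};\xi_j)\big)$ for independent $\xi_j\sim\mathcal D_j(x_{ps})$.*

*Proof.* Let $H:=\nabla R(0)/n$. By (8), $\langle Hx,x\rangle\ge\bar\mu\|x\|^2$, so $H$ is invertible. We have $\|R(x)/n-Hx\|\le C\|x\|^2$ for all $x$. Near $0$ this follows from Assumption 4, and elsewhere from the Lipschitz continuity of $R$.

Put $\Delta_t:=\bar F_t-Hx_{i,t}$. Inserting $R(\bar x_t)/n$ and $H\bar x_t$, and using (8) and Theorem 2, we get

$$\mathbf E\|\Delta_t\|\le C\big(\sqrt{X_t}+U_t\big)=\mathcal O(\gamma_t).$$

Equation (3) reads $Hx_{i,t}+\bar N_t=(\bar x_t-\bar x_{t+1})/\gamma_t-\Delta_t$. Summation by parts gives

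$$H\sum_{t<k}x_{i,t}+\sum_{t<k}\bar N_t=\frac{\bar x_0}{\gamma_0}-\frac{\bar x_k}{\gamma_{k-1}}+\sum_{t=1}^{k-1}\Big(\frac1{\gamma_t}-\frac1{\gamma_{t-1}}\Big)\bar x_t-\sum_{t<k}\Delta_t. \tag{15}$$

Here $\mathbf E\|\bar x_t\|=\mathcal O(t^{-a/2})$ and $\gamma_t^{-1}-\gamma_{t-1}^{-1}=\mathcal O(t^{a-1})$. So the right-hand side has expected norm $\mathcal O(k^{a/2}+k^{1-a})=o(\sqrt k)$.

By Assumptions 2(b) and 3, the law of $\nabla\ell_j(x;\xi)$ with $\xi\sim\mathcal D_j(x)$ is weakly continuous in $x$. Its $p$-th moment is bounded near $0$, so uniform integrability makes its covariance continuous at $0$. Since every $x_{j,t}\to0$ almost surely, we have, almost surely,

$$\mathbf E[\bar N_t\bar N_t^\top\mid\mathcal F_t]\to\Sigma/n^2,\qquad \limsup_t\mathbf E[\|\bar N_t\|^p\mid\mathcal F_t]<\infty.$$

Lemma 2 gives $k^{-1/2}\sum_{t<k}\bar N_t\xrightarrow{d}\mathcal N(0,\Sigma/n^2)$. Multiply (15) by $k^{-1/2}H^{-1}$ and apply Slutsky's theorem. $\square$

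This contains [6, Theorem 3]. The positive stability of $\nabla R(x_{ps})$, which is assumed there, follows from (8).

## 4 Convergence of DSGTD-AG

This section is not needed for the main theorem. Write $f_i(x):=f_i(x;x)$, $f:=\sum_if_i$ and $G_k:=\mathbf E\|\nabla f(\bar x_k)\|^2$. The setting of [6, Theorem 4] is the following.

**Assumption 5. [Linear shift and smoothness]** $\mathcal D_i(x)$ is the law of $A_ix+\zeta_i$, where $\zeta_i$ has finite variance. The function $f$ is bounded below. The gradients $\nabla f_i(x)=\mathbf E[\nabla\ell_i+A_i^\top\nabla_\xi\ell_i]$ are Lipschitz. Under $\mathcal D_i(x)$, the mean of $\|\nabla_\xi\ell_i\|$ and the variance of $(\nabla\ell_i,\nabla_\xi\ell_i)$ are bounded uniformly in $x$.

That theorem prescribes a step size $\gamma\asymp K^{-2/3}$ and asserts that $\frac1{K+1}\sum_{k\le K}G_k=\mathcal O(K^{-2/3}\ln K)$. This is false. Take $d=1$, $\ell_i(x;\xi)=x^2/2$ and $x_{i,0}=1$. Then $x_{i,k}=(1-\gamma)^k$, and

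$$\frac1{K+1}\sum_{k=0}^KG_k\sim\frac{n^2}{2\gamma K}\asymp K^{-1/3}.$$

The inequalities (7) use only (2) and Assumption 1, and they lead to a valid replacement.

**Theorem 4.** *Under Assumptions 1 and 5, there are $\bar\gamma,C>0$ such that, for all $\gamma\le\bar\gamma$ and all $K$, DSGTD-AG satisfies*

$$\frac1{K+1}\sum_{k=0}^KG_k\le C\Big(\frac1{\gamma(K+1)}+\gamma+\frac{\ln(K+2)}{K+1}\Big).$$

*Proof.* Let $\gamma\le1$. The constants below do not depend on $\gamma$ or $K$. The error $E_k:=A_{i,k}-A_i$ satisfies

$$E_{k+1}=E_k(\mathbf I_d-\nu_kuu^\top)+\nu_k(\zeta'-\zeta)u^\top,$$

where $u\sim\mathcal N(0,\mathbf I_d)$ and the copies $\zeta,\zeta'$ of $\zeta_i$ are independent of each other and of the past. Since $\mathbf E(uu^\top)^2=(d+2)\mathbf I_d$ and $(d+2)\nu_k\le1$,

$$\mathbf E\|E_{k+1}\|^2\le(1-\nu_k)\mathbf E\|E_k\|^2+C\nu_k^2.$$

As $\nu_k/\nu_{k+1}=1+\nu_k/2$, the argument of (14) gives $\mathbf E\|E_k\|^2\le C/(k+1)$.

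Thus $v_{i,k}-\nabla f_i(x_{i,k})$ has second moment at most $C$, and its conditional mean has second moment at most $C/(k+1)$. It follows that

$$|\bar{\mathbf y}_k|^2\le C(1+X_k+G_k),\qquad |\mathbf v_{k+1}-\mathbf v_k|^2\le C(1+|\mathbf x_{k+1}-\mathbf x_k|^2)\le C(1+X_k+X_{k+1}+G_k).$$

Summing (7) gives $\sum_{k\le K}X_k\le C+C\gamma^2\sum_{k\le K}(1+X_k+G_k)$. For small $\gamma$, therefore,

$$\sum_{k\le K}X_k\le C+C\gamma^2\sum_{k\le K}(1+G_k). \tag{16}$$

Smoothness of $f$, (3) and Young's inequality give

$$\mathbf Ef(\bar x_{k+1})\le\mathbf Ef(\bar x_k)-\frac\gamma{2n}G_k+C\gamma\Big(X_k+\frac1{k+1}\Big)+C\gamma^2(1+G_k).$$

Summing over $k\le K$ and inserting (16), we get

$$\gamma\sum_{k\le K}G_k\le C+C\gamma\ln(K+2)+C\gamma^2\sum_{k\le K}(1+G_k).$$

For small $\gamma$, the terms $G_k$ on the right are absorbed on the left. $\square$

Taking $\gamma\asymp K^{-1/2}$ gives the rate $\mathcal O(K^{-1/2})$, as for static distributions [16]. The rate $\mathcal O(K^{-1/2}\ln K)$ is obtained in [5] for an asynchronous variant.

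## 5 Conclusion

Written as convex combinations, the network recursions of DSGTD-GD can be handled by direct comparison. This gives short proofs of the linear rate, the diminishing step size rate and asymptotic normality, under weaker step size conditions than those of [6]. The same two recursions give a valid rate for DSGTD-AG.

## Appendix

### A Martingale limit theorem and two examples

**Lemma 2.** *Let $w_t\in\mathbb R^d$ be square integrable and $\mathcal F_{t+1}$-measurable, with $\mathbf E[w_t\mid\mathcal F_t]=0$. Suppose that, almost surely, $\mathbf E[w_tw_t^\top\mid\mathcal F_t]$ converges to a deterministic matrix $S$ and $\limsup_t\mathbf E[\|w_t\|^p\mid\mathcal F_t]<\infty$ for some $p>2$. Then $k^{-1/2}\sum_{t<k}w_t\xrightarrow{d}\mathcal N(0,S)$.*

This is [8, Corollary 3.1] combined with the Cramér–Wold device. The moment bound implies the conditional Lindeberg condition.

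**Example 1 (the normalization of $\mu$).** Let $n=3$, $d=1$, $\ell_i(x;\xi)=(x-\xi)^2/2$ and $\mathcal D_i(x)=\mathcal N(2x,1)$. Then $L=1$, $\epsilon_i=2$, and $\sum_if_i(\cdot\,;u)$ is $3$-strongly convex. With $\mu=3$ and $\varrho=\frac14$, the sensitivity condition would hold. However, $\mathbf E\bar x_{k+1}=(1+\gamma_k)\mathbf E\bar x_k$, which diverges whenever $\bar x_0\ne0$ and $\sum_k\gamma_k=\infty$.

**Example 2 (the factor $1/n$ in $c_2$).** Let $d=1$, $\gamma=n^{-2/3}$ and $\mathbf W=\frac12\mathbf I+\frac1{2n}\mathbf 1\mathbf 1^\top$. Let $\mathcal D_i(x)$ be uniform on $\{-1,1\}$, and let

$$\nabla\ell_i(x;\xi)=2x+\sqrt{x^2+\gamma^2/16}-\gamma/4+\xi.$$

The assumptions hold with $x_{ps}=0$, $\mu=\sigma=\varrho=1$, $L=3$, $\epsilon_i=\frac1{12}$ and $\rho=\frac12$. Take $\kappa=2$ and use $c_2/n$ in place of $c_2$, as in [6]. The upper bound in [6, (29)] is then of order $n^{-1/2}$, so $\gamma$ is admissible for large $n$. The bound [6, (31)] becomes

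$$\limsup_kU_k=\mathcal O(\gamma/n+\gamma^3)=o(\gamma^2)\qquad(n\to\infty).$$

On the other hand, for $k\ge1$, the iterate $x_{i,k}$ equals $-\gamma w_{ii}\xi_{i,k}$ plus a variable independent of $\xi_{i,k}$. Hence $\mathbf E|x_{i,k}|\ge\gamma w_{ii}\ge\gamma/2$, and (3) gives

$$\mathbf E\bar x_{k+1}\le(1-2\gamma)\mathbf E\bar x_k-\gamma^2/4.$$

Thus $\limsup_k\mathbf E\bar x_k\le-\gamma/8$, and so $\liminf_kU_k\ge\gamma^2/64$. For large $n$ this contradicts the bound above.
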